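# Trading Teachers for Unlabeled Data in Oracle-Efficient Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitive training data often arrives in groups, such as the records of a hospital, and each group must be protected as a whole. The PATE framework treats each group as a teacher and transfers its knowledge to a student through public unlabeled data. We ask how many teachers such a transfer needs, and how far unlabeled data can replace them.

We consider binary classes of VC dimension $d$, a target error $\alpha$, and distributions on which the best classifier has error at most $\eta$, where $\eta/\alpha$ is at most a small constant. Each teacher holds $m$ independent examples, and $u\ge (d/\alpha)\cdot\mathrm{polylog}$ unlabeled examples from the same distribution are public. We give an algorithm for a trusted aggregator that is $(\varepsilon,\delta)$-differentially private for whole teachers. Given an exact empirical risk minimization oracle, it runs in expected polynomial time and needs

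$$\tilde O\left(\frac1\varepsilon\left(1+\frac d{\alpha m}+\frac d{(\alpha m)^{2/3}}+\frac d\alpha\sqrt{\frac{\eta+d/u}{m}}\right)\right)$$

teachers.

For $\delta\le\varepsilon/\sqrt d$, we prove that this is optimal in the worst case over classes, even among inefficient algorithms, up to logarithms and a factor $\varepsilon^{-1/3}$ in the third term. For constant $\varepsilon$, noiseless labels, and teachers just large enough to learn alone, unlabeled data thus lowers the optimal number of teachers from about $d^{1/2}$ to about $d^{1/3}$.

## 1 Introduction

Sensitive data is seldom contributed one record at a time. A hospital supplies the files of all its patients, and a phone user supplies a whole photo library. A privacy guarantee should then cover each contribution in its entirety, and the scarce resource is the number of contributors.

Private Aggregation of Teacher Ensembles (PATE), due to Papernot et al. (2017), offers such a guarantee. Teachers trained on disjoint data label public inputs by a noisy vote, and a student learns from these labels. The analysis allows one teacher to change arbitrarily, so it protects all of that teacher's data. The price is a large ensemble: the original experiments use 250 teachers. Those experiments also found that the student gains much from public inputs that are never labeled.

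Existing learning guarantees show no such gain. For a realizable class of VC dimension $d$, PATE reaches error $\alpha$ with $\tilde O(\sqrt d/\varepsilon)$ teachers of size $\tilde O(d/\alpha)$ and $\tilde O(d/\alpha)$ public inputs (Liu et al., 2021). More public inputs do not improve this bound.

We show that they can help when they are used to correct the teachers. The vote of an ensemble fluctuates partly because of which inputs its members happened to see. We estimate this part of the fluctuation, using labels imputed by an accurate non-private model, and cancel it against the public inputs. The corrected vote depends much less on any one teacher.

Write

$$\kappa=1+\frac d{\alpha m}+\frac d{(\alpha m)^{2/3}}+\frac d\alpha\sqrt{\frac{\eta+d/u}{m}},\tag{1}$$

where $m$ is the size of a teacher, $u$ is the number of public inputs, and $\eta$ bounds the best error in the class. Earlier work is discussed in Section 5. Our contributions are the following.

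- We give a learner that uses $\tilde O(\kappa/\varepsilon)$ teachers and runs in expected polynomial time with an exact empirical risk minimization (ERM) oracle. It applies for every $m$, provided $\eta/\alpha$ is below a universal constant and $u$ exceeds $d/\alpha$ by a polylogarithmic factor (Theorem 5).
- We prove that its privacy does not depend on the data distribution or on the correctness of the oracle (Theorem 1).
- For $\delta\le\varepsilon/\sqrt d$, we prove a worst-case lower bound that matches up to logarithms, except for a factor $\varepsilon^{-1/3}$ in the third term of (1) (Theorem 6). For constant $\varepsilon$, this determines the trade-off between teachers, teacher size, public data and low label noise.
- For teachers of size about $d/\alpha$ and noiseless labels, it follows that PATE's $\sqrt d$ is optimal with minimal public data. With about $d^{4/3}/\alpha$ public inputs, $d^{1/3}$ takes its place.

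Our method asks more than PATE does. The aggregator pools examples across teachers, and accuracy is proved for an exact ERM oracle rather than an arbitrary learner.

## 2 Private learning with committees of teachers

This section describes how a committee of teachers votes, how votes are aggregated, and how the student is trained.

### 2.1 Computing the vote of a committee

**Setting:** Let $\mathcal H$ be a class of $\pm1$-valued classifiers with VC dimension $d\ge1$, under the usual measurability conventions. Let $P$ be a distribution on labeled examples with marginal $\mu$. Some $c\in\mathcal H$ has $\mathrm{err}(c)\le\eta$, where $\eta\ge 0$ is known. Each of $k$ teachers holds $m$ examples from $P$, and $u$ inputs from $\mu$ are public. All samples are independent.

An ERM oracle takes any labeled list and returns a member of $\mathcal H$ with the fewest mistakes. Oracle calls, classifier evaluations and real arithmetic have unit cost.

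**Parameters:** Let $0<\alpha,\delta\le1/100$ and $0<\varepsilon\le1$. Choose sufficiently large universal constants $C_1,C_2,C_3$, in this order, and set

$$L=\left\lceil C_3\ln\frac{dm}{\alpha\varepsilon\delta}\right\rceil,\quad D=dL,\quad n=\left\lceil \frac{C_1D}\alpha\right\rceil,\quad k_0=\lceil L^{C_2}\kappa\rceil,\quad N=k_0m.$$

Let $\Delta=L^{-2}$ and $K=(NL)^6$. The notations $\tilde O$ and $\tilde\Omega$ hide fixed powers of $L$. The algorithm assumes

$$\eta\le\alpha/C_1,\qquad u\ge L^{C_2}d/\alpha,\qquad k\ge C_1Lk_0/\varepsilon.\tag{2}$$

The first $n$ public inputs are the queries $Q=(q_1,\dots,q_n)$. The next $\bar u=\min(u-n,N)$ form a list $U$. Our choices ensure that $\eta n\le2D$, $n\le \bar u$, $n/N\le1/(4L)$ and $Ke^{-L}\le10^{-6}$.

**Potentials:** Attach an independent sign $\xi$ to each private example and each input in $U$, with $\Pr[\xi=1]=3/4$. We call a signed example $z=(x,y,\xi)$ an *item* and give it the loss $\ell(h,z)=\xi\,\mathbf 1[h(x)\ne y]$. For a multiset $R$ of items and $\sigma\in\{\pm1\}^n$, define

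$$\Psi_\sigma(R)=\min_{h\in\mathcal H}\Big\{\sum_{z\in R}\ell(h,z)+\sum_{t=1}^n\mathbf 1[h(q_t)\ne\sigma_t]\Big\}.$$

Let $\Psi_0$ be the same minimum without the second sum. One oracle call computes either potential, because $\ell(h,z)=\mathbf 1[h(x)\ne\xi y]-\mathbf 1[\xi=-1]$.

**Bagging:** A *$\lambda$-bag* $R$ of a list $S$ keeps each item independently with probability $\lambda$. For a function $g$ on multisets, write

$$T_\lambda g(S)=\mathbb E_R\,g(R),\qquad \nabla_zg(R)=g(R+z)-g(R).$$

Both potentials satisfy $|\nabla_z\Psi|\le1$.

**The corrected vote:** A *committee* is an ordered tuple of $3k_0$ distinct teachers. Its three thirds supply lists $S^1,S^2,S^3$ of $N$ items each, and we discard the last item of $S^2$. Put $\rho=n/N$ and $\rho'=\min\{1/(4L),D/(\eta N)\}$. Define

$$\phi_\sigma(z)=T_\rho\nabla_z\Psi_\sigma(S^2),\qquad \phi_0(z)=T_{\rho'}\nabla_z\Psi_0(S^3),$$

$$\hat c(x)=\phi_0(x,-1,1)-\phi_0(x,1,1),\qquad \psi_\sigma(x,\xi)=\sum_{y=\pm1}\frac{1+y\hat c(x)}2\,\phi_\sigma(x,y,\xi).$$

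Here $\phi_\sigma$ estimates the influence of an item, and $\hat c(x)\in[-1,1]$ is an imputed label. The function $\psi_\sigma$ therefore estimates influence without using the true label. The committee's vote is the vector $f\in\mathbb R^n$ given by

$$Y_\sigma=T_\rho\Psi_\sigma(S^1)-\frac nN\sum_{(x,y,\xi)\in S^1}\psi_\sigma(x,\xi)+\frac n{\bar u}\sum_{(x,\xi)\in U}\psi_\sigma(x,\xi),\qquad f=-2\,\mathbb E_\sigma[\sigma Y_\sigma],\tag{3}$$

where $\sigma$ is uniform. Coordinate $t$ of $f$ compares the costs of the two possible labels for $q_t$.

**Computing the vote:** The vector $f$ is an expectation over $\sigma$ and three independent bags. The vector being averaged takes $O(N)$ oracle calls and has entries in $[-10N,10N]$. We clip to this range in case the oracle is faulty. We draw $K$ samples of $\sigma$ and of the bags' positions once, and use them for every committee. The resulting average is $\tilde f$.

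All these vectors have norm at most $\Gamma=10N^2$. By McDiarmid's inequality, an average of $K$ independent such vectors is within $\Delta/4$ of its mean, except with probability $e^{-L}$.

### 2.2 Transferring the votes to a student

**Aggregation:** A *swap* in a set $B$ of teachers consists of a committee in $B$, one of its positions, and a replacement from $B$ outside the committee. It is *violating* if the replacement moves $\tilde f$ by more than $\Delta$ in Euclidean norm. One round of aggregation proceeds as follows.

1. Put each teacher in $B$ independently with probability $\pi=\varepsilon/100$.
2. If $|B|<2L(3k_0+1)$, or if a fair coin lands heads, return $\bot$.
3. Draw a $\mathrm{Poisson}(K)$ number of uniform swaps in $B$. If any is violating, return $\bot$.
4. Average $\tilde f$ over $K$ uniform committees in $B$. Add independent $\mathcal N(0,64\Delta^2L)$ noise to each coordinate and return the result.

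**Training the student:** We run ten rounds and take the first vector returned. Its signs label $Q$, and the student is the oracle's output on these labels. If all rounds return $\bot$, we output a fixed classifier.

## 3 Privacy analysis of the approach

We first establish privacy on all inputs. We then show that typical inputs pass the test in step 3. Proofs for this section are in Appendix A.

### 3.1 Preliminaries and a worst-case guarantee

**Definition 1.** An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-teacher-private* if

$$\Pr[\mathcal M(S)\in E]\le e^\varepsilon\Pr[\mathcal M(S')\in E]+\delta$$

for every event $E$, every value of the public data, and all private inputs $S,S'$ that differ only in the examples of one teacher.

This is also known as user-level differential privacy.

**Theorem 1.** *Under (2), the algorithm of Section 2 is $(\varepsilon,\delta)$-teacher-private. This remains true if the oracle is replaced by any deterministic procedure that returns a classifier.*

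### 3.2 Bagged influences: a building block

For a function $\phi$ of one item, $\|\phi\|$ denotes its $L_2$ norm over a fresh item. For a random variable $X$, let $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. We write $X\lesssim a$ if $\|X\|_p\le(pL)^{O(1)}a$ for all $p\ge2$. Hidden constants do not depend on $C_1,C_2,C_3$.

This relation is preserved by averaging, products and square roots. By Markov's inequality with $p=L$, it implies $|X|\le L^{O(1)}a$ except with probability $e^{-L}$.

Bagging is known to limit the average influence of the items in a sample. We need to control the influence of fresh items, and to do so with high probability.

**Lemma 2.** *Let $S$ consist of $M\le e^L$ independent items, let $\lambda\le1/(4L)$, and let $R$ be a $\lambda$-bag of $S$. Let $g$ be a possibly random function, independent of $(S,R)$, with $|\nabla_zg|\le2$ everywhere. Then, for $p\ge2$,*

$$\Big\|\,M\,\|T_\lambda\nabla g(S)\|^2\,\Big\|_p=O\big(\|g(R)\|_{2p}^2/\lambda+p\big).$$

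Applied to a difference of two potentials, this lemma shows that the estimated influences are stable. From here on the oracle is exact, and $Q$ and $\sigma$ are included in the randomness.

**Lemma 3.** *Let $(\Psi,\lambda)$ be $(\Psi_\sigma,\rho)$ or $(\Psi_0,\rho')$. Let $S$ consist of $M\in\{N-1,N\}$ independent items, and write $\phi_S=T_\lambda\nabla\Psi(S)$.*

*(a) If $S'$ is obtained by redrawing $t$ specified items of $S$, then $\|\phi_S-\phi_{S'}\|^2\lesssim(Dt/N+1)/N$.*

*(b) We have $\mathbb E\|\phi_S\|^2=O(D/(\lambda N))$. For $\Psi_0$ we also have $\|\phi_S\|^2\lesssim D/(\lambda N)$.*

*(c) We have $T_\lambda\Psi(S)-\mathbb E_ST_\lambda\Psi(S)\lesssim\sqrt{\lambda D}$.*

### 3.3 The sensitivity of a vote on typical data

A teacher in $S^1$ affects (3) only through the error in its estimated influence. A teacher in $S^2$ or $S^3$ changes $\psi_\sigma$ slightly, and this change enters two sums whose expectations cancel. These effects give the following bound.

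**Theorem 4.** *Suppose the data is drawn as in Section 2.1 and (2) holds. Let $f$ and $f'$ be the votes before and after a fixed swap. Then*

$$\|f-f'\|^2\lesssim\frac{n^2m}{N^2}\Big(\eta+\frac D{\bar u}\Big)+\frac{n^2}{\bar u^2}.$$

*In particular, the swap is violating with probability at most $3e^{-L}$.*

## 4 Evaluation

Our evaluation is mathematical. We bound the number of teachers that the algorithm needs, and compare it with the number that every algorithm needs.

### 4.1 Accuracy of the student

**Theorem 5.** *Let $\mathcal H$ have VC dimension $d$ and an exact ERM oracle, and assume (2). The algorithm of Section 2 is $(\varepsilon,\delta)$-teacher-private and runs in expected time polynomial in $k$, $m$ and $L$. If some member of $\mathcal H$ has error at most $\eta$, the student has error at most $\alpha$ with probability at least $0.99$. Thus $\tilde O(\kappa/\varepsilon)$ teachers suffice.*

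The proof is in Appendix A.

### 4.2 The number of teachers that any method needs

**Theorem 6.** *For every $d$ there is a class of VC dimension $d$ with the following property. Let $\alpha\le1/100$, $0\le\eta\le\alpha$, $u\ge d/\alpha$, $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt d$. Suppose an $(\varepsilon,\delta)$-teacher-private algorithm has error at most $\alpha$ with probability $0.99$ whenever the class contains a classifier of error at most $\eta$. Then*

$$k=\tilde\Omega\left(\frac1\varepsilon+\frac d{\alpha\varepsilon m}+\frac d{(\alpha\varepsilon m)^{2/3}}+\frac d{\alpha\varepsilon}\sqrt{\frac{\eta+d/u}m}\right).$$

*The algorithm may be improper and computationally unbounded.*

The proof is in Appendix B. The table evaluates both theorems for constant $\varepsilon$ and $m=d/\alpha$, ignoring logarithmic factors in all quantities.

| Best error $\eta$ | Public inputs $u$ | Teachers necessary and sufficient |
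|---|---|---|
| $0$ | $d/\alpha$ | $d^{1/2}$ |
| $0$ | $d^{1+a}/\alpha$, for $0\le a\le1/3$ | $d^{(1-a)/2}$ |
| $0$ | $d^{4/3}/\alpha$ or more | $d^{1/3}$ |
| $\alpha/C_1$ | $d/\alpha$ or more | $d^{1/2}$ |

Public data can also replace private examples. With $\eta=0$ and polylogarithmically many teachers, each teacher needs about $d^2/\alpha$ examples when $u$ is minimal. About $d^{3/2}/\alpha$ suffice when $u$ is equally large.

## 5 Discussion and related work

Bassily et al. (2018) gave the first learning guarantees for PATE, and Liu et al. (2021) sharpened them. Alon, Bassily and Moran (2019) studied record-level privacy with public data, using a cover of exponential size. Block et al. (2024) gave oracle-efficient record-level learners. These allow arbitrary noise and some distribution shift, at a polynomial cost in sample size. For $m=1$, Theorem 5 uses $\tilde O(d/(\alpha\varepsilon))$ private examples in our low-noise setting.

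Ghazi et al. (2021) studied user-level learning with many examples per user. Ghazi et al. (2023) gave a general but inefficient conversion from record-level privacy that saves a factor of about $\sqrt m$ in users. For the related notion of replicability, Larsen et al. (2026) proved a lower bound of nearly $(\log|\mathcal H|)^{3/2}$ on a product class similar to ours.

The closest precedent for our correction is due to Zhang (2026). For replicable learning of a finite class with a known marginal, that work uses a non-private classifier as a control variate for the risk of every hypothesis. We instead correct the optimal value of a perturbed ERM problem, which avoids enumerating the class. Related variance reductions appear in prediction-powered inference (Angelopoulos et al., 2023) and semi-supervised U-statistics (Kim et al., 2024).

Several other ingredients are borrowed. Predicting by comparing ERM values under random labels follows Cesa-Bianchi and Shamir (2011). Inequality (6) below is a form of the bagging stability of Soloff et al. (2024). The aggregator combines propose-test-release (Dwork and Lei, 2009) with the subsampling and deliberate failure used by Kasiviswanathan et al. (2011) for parities. The lower bounds use fingerprinting (Bun et al., 2014; Dwork et al., 2015) and a Ramsey argument in the manner of Alon, Livni, Malliaris and Moran (2019).

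## 6 Conclusions

At low noise, unlabeled data can replace a polynomial number of teachers. For constant $\varepsilon$, an exact ERM oracle suffices to attain the best worst-case trade-off up to logarithms.

Three limitations remain. Our bounds differ by $\varepsilon^{-1/3}$ in one term. We do not know whether an arbitrary learner can replace the exact oracle. Finally, the polynomial and logarithmic factors are large, so a practical version of the correction (3) will need further work.

## A Missing details on the analysis

### A.1 Standard tools

**Relative VC bound:** Take $M\ge2$ independent, identically distributed points and a family of sets of VC dimension at most $d$. With probability $1-e^{-\tau}$, the count of every set differs from its expectation by at most $1\%$ of that expectation plus $O(d\ln M+\tau)$ (Boucheron et al., 2005a, Section 5.1).

**Moment bounds:** Let $F$ be a function of independent variables that changes by at most $a$ when one variable changes. Let $\mathrm{Var}_iF$ be its variance over variable $i$ alone. Let $F^{(i)}$ be its value after redrawing that variable, and let $\mathbb E'$ average over the redrawn value. For $p\ge2$,

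$$\|F-\mathbb EF\|_p=O\Big(\big(p\textstyle\sum_i\|\mathrm{Var}_iF\|_{p/2}\big)^{1/2}+pa\Big),\tag{4}$$

$$\|F-\mathbb EF\|_p=O\Big(\big(p\,\big\|\textstyle\sum_i\mathbb E'(F^{(i)}-F)_+^2\big\|_{p/2}\big)^{1/2}+pa\Big).\tag{5}$$

The first is the Burkholder–Rosenthal inequality (Pinelis, 1994) for the Doob martingale of $F$. Its conditional variances are at most conditional expectations of $\mathrm{Var}_iF$. The second combines Theorems 2 and 4 of Boucheron et al. (2005b), applied to $-F$. Both allow $F$ to depend on further independent randomness, with $\mathbb EF$ taken conditionally on it.

### A.2 Proof of Theorem 1

Fix the public data, the signs and the coins defining $\tilde f$. Fix a teacher $j$ and put $w=3k_0+1$. Let $\nu_B$ be the output law of one round given $B$. We claim that if $j\notin B$, $|B|\ge2Lw$ and $B^+=B\cup\{j\}$, then every event $E$ satisfies

$$\nu_{B^+}(E)\le e^2\nu_B(E)+5e^{-L}.$$

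This is clear if $\bot\in E$, since $\nu_B(\bot)\ge1/2$. So suppose $\bot\notin E$.

Let $v$ and $v^+$ be the fractions of violating swaps in $B$ and $B^+$. The test passes with probabilities $e^{-Kv}$ and $e^{-Kv^+}$. If $Kv^+>L$, the claim follows, so suppose $Kv^+\le L$.

A uniform swap in $B^+$ avoids $j$ with probability at least $1-1/(2L)$, and is then uniform in $B$. Hence $v\le(1+1/L)v^+$, which gives $e^{-Kv^+}\le e\cdot e^{-Kv}$.

Next, take a uniform committee in $B^+$ and replace $j$, if present, by a uniform outside teacher. The result is a uniform committee in $B$. The replacement is a violating swap with probability at most $wv^+$. So the means of $\tilde f$ over $B$ and $B^+$ differ by at most $\Delta+2\Gamma wL/K\le2\Delta$.

Each sampled average is within $\Delta$ of its mean, except with probability $e^{-L}$. Gaussian noise of standard deviation $8\Delta\sqrt L$ makes centers at distance at most $4\Delta$ $(1,e^{-L})$-indistinguishable (Dwork and Roth, 2014, Theorem A.1). The two outputs of step 4 are therefore $(1,5e^{-L})$-indistinguishable. Multiplying by the passing probabilities proves the claim.

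Let $\nu^+$ and $\nu^-$ be the output laws conditional on $j\in B$ and $j\notin B$. By a Chernoff bound, $|B\setminus\{j\}|<2Lw$ has probability at most $e^{-L}$. So $\nu^+(E)\le e^2\nu^-(E)+6e^{-L}$.

The output law of a round is $\nu=(1-\pi)\nu^-+\pi\nu^+$. Since $\nu^-$ does not depend on the data of $j$, the law $\nu'$ on a neighboring input satisfies $\nu'\ge(1-\pi)\nu^-$. Thus

$$\nu(E)\le\Big(1+\frac{e^2\pi}{1-\pi}\Big)\nu'(E)+e^{-L}\le e^{\varepsilon/10}\nu'(E)+\delta/10.$$

Composition over ten rounds and post-processing finish the proof. ∎

### A.3 Proof of Lemma 2

Write $S-i$ for $S$ with slot $i$ emptied. For any function $G$ and any rate $\lambda\le1/2$,

$$\mathbb E_R\big[G(R)(\mathbf 1[i\in R]-\lambda)\big]=(1-\lambda)\big(T_\lambda G(S)-T_\lambda G(S-i)\big).$$

The centered indicators are orthogonal, so Bessel's inequality gives

$$\sum_i\big(T_\lambda G(S)-T_\lambda G(S-i)\big)^2\le2\lambda\,T_\lambda(G^2)(S).\tag{6}$$

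We pass from sample items to fresh items by repeated halving. Choose $J$ with $L\le2^J<2L$. At level $j\le J$, let $S=(z_1,\dots,z_M)$ have independent slots, each holding an item with probability $2^{-j}$ and empty otherwise. Put

$$\phi^j_S(z)=T_{2^j\lambda}\nabla_zg(S),\qquad I_j=2^{-j}M\|\phi_S^j\|^2,$$

with $\phi^j_S=0$ on an empty slot. At every level, the bag has the law of $R$. We must bound $\|I_0\|_p$.

Apply (6) at rate $2^j\lambda$, first to $g$ and then to $\nabla_zg$. This gives

$$\sum_i\phi^j_{S-i}(z_i)^2\le\frac2\lambda T_{2^j\lambda}(g^2)(S),\qquad\sum_i\|\phi^j_S-\phi^j_{S-i}\|^2\le4.$$

Consequently,

$$I_j\le\frac4\lambda T_{2^j\lambda}(g^2)(S)+2E_j+8,\qquad\text{where } E_j=\sum_i\Big(2^{-j}\|\phi^j_{S-i}\|^2-\phi^j_{S-i}(z_i)^2\Big).$$

For $j<J$, let $V,V'$ be independent uniform subsets of the slots. Let $a$ and $a'$ be the functions $\phi^{j+1}$ computed from the restrictions of $S$ to $V$ and $V'$. Since $\phi^j_{S-i}=\mathbb E_V[a\mid i\notin V]$,

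$$E_j=4\,\mathbb E_{V,V'}\sum_{i\notin V\cup V'}\Big(2^{-j}\langle a,a'\rangle-a(z_i)a'(z_i)\Big).$$

Condition on $g,V,V'$ and the slots in $V\cup V'$. The summands are then independent, centered and bounded by $8$. Their total variance is at most $4\cdot2^{-j}M\|a\|^2$, which has the law of $8I_{j+1}$. By (4) and Jensen's inequality, $\|E_j\|_p=O(\sqrt{p\|I_{j+1}\|_p}+p)$.

We conclude that

$$\|I_j\|_p\le A+B\sqrt{\|I_{j+1}\|_p},\qquad A=O\big(\|g(R)\|_{2p}^2/\lambda+p\big),\quad B=O(\sqrt p),$$

with $A,B\ge1$. The numbers $b_j=\max\{1,\|I_j\|_p/(4A+4B^2)\}$ therefore satisfy $b_j\le\sqrt{b_{j+1}}$. As $I_J\le4M$, we get $b_0\le(4M)^{1/L}=O(1)$. ∎

### A.4 Proof of Lemma 3

**Minimizers:** Let $s=\lambda M$, so that $\eta s\le2D$. Let $R$ be a $\lambda$-bag of $S$. Let $h_R$ attain $\Psi(R)$, with ties broken by a rule that ignores the order of the items.

Consider any $h\in\mathcal H$, and put $r=\mu(h\ne c)$. On the set $\{h\ne c\}$ we have $\ell(h,z)-\ell(c,z)=\xi yc(x)$. The expected loss difference of an item is therefore at least $r/2-\eta$. There are at most $2s$ queries in the objective, and each has expected difference zero.

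Apply the relative VC bound to the positive and negative contributions, treating unselected slots as empty. With probability $1-O(e^{-\tau})$, the objective of every $h$ exceeds that of $c$ by at least

$$s(r/2-\eta)-0.03\,sr-O(D+\tau).$$

So the minimizer has $sr=O(D+\tau)$. Let $W$ count the items of $R$ with $h_R(x)\ne y$. The same count bounds, and a Chernoff bound for the mistakes of $c$, show that with probability $1-O(e^{-\tau})$,

$$s\cdot\mathrm{err}(h_R),\quad W,\quad\text{and, for }\Psi_\sigma,\ \ \#\{t:h_R(q_t)\ne c(q_t)\}\quad\text{are }O(D+\tau).\tag{7}$$

**Concentration in a set of slots:** Let $A$ be a set of $t$ slots. Let $F$ be $\Psi(R)$ averaged only over which slots of $A$ enter the bag. View $F$ as a function of the items in $A$. Changing one of them changes $F$ by at most $2\lambda$.

When $z_i$ is replaced by $z_i'$, the old minimizer remains feasible. So $\Psi(R)$ increases by at most $\mathbf 1[i\in R]\,(|\ell(h_R,z_i)|+|\ell(h_R,z_i')|)$. By Cauchy–Schwarz,

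$$\sum_{i\in A}\mathbb E'(F^{(i)}-F)_+^2\le2\lambda\,\mathbb E_{R\cap A}\big[W_A+|R\cap A|\,\mathrm{err}(h_R)\big],$$

where $W_A$ counts the mistakes of $h_R$ in $R\cap A$.

The slots are exchangeable. Given $W$, the variable $W_A$ is therefore hypergeometric with mean $Wt/M$, and $W_A\lesssim Dt/N+1$. Also $|R\cap A|\lesssim\lambda t+1$ and $\mathrm{err}(h_R)\lesssim\min(1,D/s)$. Now (5) gives

$$F-\mathbb E_AF\lesssim\sqrt{\lambda(Dt/N+1)},\tag{8}$$

where $\mathbb E_A$ averages over the items in $A$. Taking $t=M$ proves (c).

**Part (a):** Suppose first that $t\le M/2$. Let $S_0$ be the common part of $S$ and $S'$. Let $R_A$ and $R'_A$ be $\lambda$-bags of the old and new items, and define

$$g(R_0)=\mathbb E_{R_A}\Psi(R_0+R_A)-\mathbb E_{R_A'}\Psi(R_0+R'_A).$$

This function is independent of $S_0$, has $|\nabla g|\le2$, and satisfies $T_\lambda\nabla g(S_0)=\phi_S-\phi_{S'}$. By (8), its value on a bag of $S_0$ is $\lesssim\sqrt{\lambda(Dt/N+1)}$. Lemma 2 gives (a). For larger $t$, redraw the items in three stages and use the triangle inequality.

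**Part (b):** Optimality of the two minimizers gives

$$\ell(h_{R+z},z)\le\nabla_z\Psi(R)\le\ell(h_R,z).$$

So $\nabla_z\Psi(R)=0$ unless one of them errs on $z$. For $h_R$, this has probability $O(D/s)$ by (7). For $h_{R+z}$, exchangeability shows that it has probability $\mathbb EW/(\lambda(M+1))=O(D/s)$, where $W$ now refers to a list of $M+1$ items. Jensen's inequality gives the first claim.

For $\Psi_0$, the function $\mathbb E_S\phi_S$ is deterministic and has squared norm $O(D/s)$. Part (a) with $t=M$ gives $\|\phi_S-\mathbb E_S\phi_S\|^2\lesssim D/N$. The second claim follows. ∎

### A.5 Proof of Theorem 4

Since $\ell(h,(x,-y,\xi))=\xi+\ell(h,(x,y,-\xi))$, both influence functions satisfy

$$\phi(x,-y,\xi)=\xi+\phi(x,y,-\xi).\tag{9}$$

In particular, $y\hat c(x)-1=\phi_0(x,y,-1)-\phi_0(x,y,1)$. Both signs have probability at least $1/4$, so $\|\hat c(x)-y\|=O(\|\phi_0\|)$. Also $|\psi_\sigma(x,\xi)-\phi_\sigma(x,y,\xi)|\le|\hat c(x)-y|$. By Lemma 3(b),

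$$\|\psi_\sigma-\phi_\sigma\|^2=O(\|\phi_0\|^2)\lesssim\eta+D/N.\tag{10}$$

**A swap in $S^1$:** As a function of one item $z=(x,y,\xi)$ of $S^1$, the quantity $Y_\sigma$ is a constant plus

$$\rho\big(T_\rho\nabla_z\Psi_\sigma(H)-\psi_\sigma(x,\xi)\big),$$

where $H$ holds the other $N-1$ items. The list $H$ is an independent copy of $S^2$. By Lemma 3(a) and (10), the variance over $z$ is $\lesssim\rho^2(\eta+D/N)$. Changing $z$ moves $Y_\sigma$ by at most $4\rho$. Applying (4) to the $m$ items of the old teacher, and then to those of the new one, yields

$$(Y_\sigma-Y'_\sigma)^2\lesssim\rho^2\big(m(\eta+D/N)+1\big).$$

**A swap in $S^2$ or $S^3$:** Only $\psi_\sigma$ changes. By (9), the norm of its change is at most a constant times the norm of the change in $\phi_\sigma$ or $\phi_0$. So Lemma 3(a) gives $\|\psi_\sigma-\psi_\sigma'\|^2\lesssim(Dm/N+1)/N$.

This change is independent of $S^1$ and $U$, and its contributions to the two sums in (3) have equal expectations. Applying (4) to $S^1$ and $U$, with $\bar u\le N$, yields

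$$(Y_\sigma-Y'_\sigma)^2\lesssim\frac{n^2}{\bar u}\cdot\frac{Dm/N+1}N+\frac{n^2}{\bar u^2}.$$

**Conclusion:** The coordinates of $\sigma$ are orthonormal, so $\|f-f'\|^2\le4\,\mathbb E_\sigma(Y_\sigma-Y_\sigma')^2$. This proves the stated bound.

Substitute $N=k_0m$, $n\le2L^2d/\alpha$ and $1/\bar u\le2/u+1/N$. By (1) and (2), we obtain $\|f-f'\|\lesssim L^{-C_2}$. For large $C_2$, it follows that $\|f-f'\|\le\Delta/2$ except with probability $e^{-L}$. Each of $\tilde f,\tilde f'$ is within $\Delta/4$ of its exact value except with probability $e^{-L}$. ∎

### A.6 Proof of Theorem 5

Privacy is Theorem 1, and the running time is clear from Section 2.

For accuracy, let $\bar Y_\sigma=\mathbb E_{S^1}T_\rho\Psi_\sigma(S^1)$ and $\bar f=-2\,\mathbb E_\sigma[\sigma\bar Y_\sigma]$. Given $Q$, the number $c(q_t)\bar f_t$ is the expectation of

$$\Psi_\sigma(R)\big|_{\sigma_t=-c(q_t)}-\Psi_\sigma(R)\big|_{\sigma_t=c(q_t)}.$$

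This difference lies in $[-1,1]$. It equals $1$ whenever the minimizer of the first term agrees with $c$ at $q_t$. Since $\sigma_t=-c(q_t)$ with probability $1/2$,

$$|\bar f_t-c(q_t)|\le4\Pr[h_R(q_t)\ne c(q_t)\mid Q].$$

The left side is also at most $2$, so (7) gives $\mathbb E\|\bar f-c(Q)\|^2=O(D)$.

By Lemma 3(c), the first term of (3) differs from $\bar Y_\sigma$ by at most $L^{O(1)}\rho D\le D$ in mean square. Since $\rho'N\ge n/2$, Lemma 3(b) and (10) give $\mathbb E\|\psi_\sigma\|^2=O(D/n)$. The remaining two terms of (3) together are centered, and their second moment is at most

$$n^2\Big(\frac1N+\frac1{\bar u}\Big)\mathbb E\|\psi_\sigma\|^2=O(D).$$

Bessel's inequality now gives $\mathbb E\|f-\bar f\|^2=O(D)$. Sampling contributes at most $\Gamma^2/K\le1$, so $\mathbb E\|\tilde f-c(Q)\|^2=O(D)$ for every committee. Committees are chosen independently of the data, so by convexity their averages obey the same bound.

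Each of the following events fails with probability at most $0.002$.

- Some round returns a vector. This follows from Theorem 4, a Chernoff bound on $|B|$, and the ten fair coins.
- Every average computed in step 4 is within squared distance $O(D)$ of $c(Q)$, by Markov's inequality.
- Every noise coordinate has magnitude below $1/2$.
- The relative VC bound holds on $Q$ for the sets $\{h\ne c\}$, with $\tau=L$.

On these events, $O(D)$ released labels differ from $c$. The student makes no more mistakes on these labels than $c$ does, so it disagrees with $c$ on $O(D)$ queries. Its error is at most $\eta+O(D/n)$, which is at most $\alpha$ for large $C_1$. ∎

## B Appendix: Lower bounds on the number of teachers

We prove Theorem 6 one term at a time.

### B.1 The class and two lemmas

The domain consists of $d$ copies of $[0,1]$, called segments, and a point $*$. For $\theta\in[0,1]^d$, the classifier $h_\theta$ is positive exactly on $[0,\theta_i]$ in each segment $i$. This class has VC dimension $d$.

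Let $\gamma=100\alpha$. The marginal puts mass $\gamma/d$ uniformly on each segment and the rest on $*$. We draw $\theta$ uniformly.

Call $y\in[0,1]^d$ *accurate* if $\sum_i\mathbb E|y_i-\theta_i|\le d/12$. Since $\mathbb E[\theta_i(2\theta_i-1)]=1/6$, an accurate $y$ satisfies

$$\sum_i\mathbb E[y_i(2\theta_i-1)]\ge d/12.\tag{11}$$

Given a classifier, we may let $y_i$ be the length of its positive set in segment $i$. If the classifier is within distance $2\alpha$ of $h_\theta$ with probability $0.99$, this $y$ is accurate.

Put $\omega(t)=t(1-t)$. For $F$ of bounded variation, integration by parts gives $\int_0^1F(t)(2t-1)\,dt=\int\omega\,dF$.

**Lemma 7.** *Let $y\in[0,1]^d$ be computed by an $(\varepsilon,\delta)$-teacher-private algorithm, with $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt d$. Let the $\sigma$-field $\mathcal F$ determine all inputs except the data of teacher $j$. Let $Z_1,\dots,Z_d$ be integrable functions of $\mathcal F$ and that data, independent and centered given $\mathcal F$. Then*

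$$\mathbb E\langle y,Z\rangle\le4\varepsilon\min\Big\{\mathbb E\textstyle\sum_i|Z_i|,\ \ \mathbb E\big(\sum_i\mathbb E[Z_i^2\mid\mathcal F]\big)^{1/2}\Big\}.$$

*Proof.* Redraw the data of $j$ given $\mathcal F$, and let $y'$ be the resulting output. Then $\langle y',Z\rangle$ is centered, and its mean absolute value is at most the displayed minimum.

Condition on both datasets, and integrate the privacy inequality over the level sets of the positive and negative parts of $\langle\cdot,Z\rangle$. This gives

$$\mathbb E\langle y,Z\rangle\le\mathbb E\langle y',Z\rangle+(e^\varepsilon-1)\,\mathbb E|\langle y',Z\rangle|+2\delta\,\mathbb E\textstyle\sum_i|Z_i|.$$

Finally, $e^\varepsilon-1\le2\varepsilon$, and $\mathbb E\sum_i|Z_i|$ is at most $\sqrt d$ times the minimum. ∎

**Lemma 8.** *If $X_1,\dots,X_r\ge0$ satisfy $\Pr[X_a\ge x]\le\Lambda/x$ for all $x>0$, then $\mathbb E(\sum_aX_a)^{1/2}\le3\sqrt{r\Lambda\ln(er)}$.*

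*Proof.* Integrating the tail bound gives $\mathbb E\min(X_a,r\Lambda)\le\Lambda\ln(er)$ and $\mathbb E[\sqrt{X_a}\,\mathbf 1[X_a>r\Lambda]]\le2\sqrt{\Lambda/r}$. Use Jensen's inequality for the truncated sum and subadditivity of the square root for the rest. ∎

### B.2 Bounds that hold with any amount of public data

Here the labels are given by $h_\theta$.

Changing one teacher moves the output law by at most $3\varepsilon$ in total variation. The targets $\theta=(0,\dots,0)$ and $\theta=(1,\dots,1)$ have disjoint sets of acceptable outputs. Hence $3\varepsilon k\ge0.98$, which gives the first term.

Now condition on all private and public inputs, but not on the labels. The private inputs cut each segment into gaps. The function $F_i(t)=\mathbb E[y_i\mid\theta_i=t,\text{ inputs}]$ is constant on each gap. For an input at position $t$, let $G_t^-$ and $G_t^+$ be the gaps on its left and right. Define

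$$Z_{ij}=\sum_t\omega(t)\left(\frac{\mathbf 1[\theta_i\in G_t^+]}{|G_t^+|}-\frac{\mathbf 1[\theta_i\in G_t^-]}{|G_t^-|}\right),$$

where $t$ ranges over the inputs of teacher $j$ in segment $i$. Then $\sum_j\mathbb E[y_iZ_{ij}]=\mathbb E\int\omega\,dF_i$. By (11), $\sum_{i,j}\mathbb E[y_iZ_{ij}]\ge d/12$.

Let $\mathcal F_j$ consist of all inputs and the other teachers' labels. Given $\mathcal F_j$, the $\theta_i$ are independent, and each is uniform on an interval made of gaps. The two gaps beside an input of $j$ are both inside that interval or both outside it. So the $Z_{ij}$ are conditionally independent and centered. They are determined by the data, and Lemma 7 applies.

We have $\sum_{i,j}\mathbb E|Z_{ij}|\le\gamma km/2$. The first bound of Lemma 7 therefore gives $\varepsilon\gamma km\ge d/24$, which is the second term.

For the third term, let the $X_a$ be the $2km$ reciprocal lengths of the gaps beside the private inputs, with $X_a=0$ for inputs at $*$. Then $\sum_{i,j}\mathbb E[Z_{ij}^2\mid\text{inputs}]\le\sum_aX_a$. A union bound gives

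$$\Pr[X_a\ge x]\le\frac{\gamma(\gamma km/d+1)}x\le\frac{25\gamma^2km}{dx}.$$

Apply the second bound of Lemma 7, then Jensen's inequality, Cauchy–Schwarz over $j$, and Lemma 8. We obtain

$$\frac d{12}\le4\varepsilon\sqrt k\;\mathbb E\Big(\sum_aX_a\Big)^{1/2}=O\Big(\varepsilon\gamma mk^{3/2}\sqrt{\ln(2ekm)/d}\Big).$$

Thus $k=\tilde\Omega(d/(\alpha\varepsilon m)^{2/3})$.

### B.3 Learners that see only cells

The remaining two bounds share one argument. Cut the segments into cells, possibly at random, independently of $\theta$ and the private inputs. In the *cell model*, the algorithm sees only the cell and the label of each private example. Given the cells, an example in the cell $[a,b]$ of segment $i$ is independently positive with probability $(\theta_i-a)/(b-a)$, clipped to $[0,1]$.

**Lemma 9.** *Suppose each segment has at most $\Lambda$ cells in expectation. If an algorithm in the cell model is private as in Lemma 7 and produces an accurate $y$, then $k=\Omega\big(d/(\varepsilon\sqrt{\gamma m\Lambda\ln(2ed)})\big)$.*

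*Proof.* Let $[a_i,b_i]$ be the cell containing $\theta_i$. Suppose teacher $j$ has $n_{ij}^+$ positive and $n_{ij}^-$ negative examples in it. Set

$$Z_{ij}=\omega(\theta_i)\left(\frac{n_{ij}^+}{\theta_i-a_i}-\frac{n_{ij}^-}{b_i-\theta_i}\right).$$

Given the partition and the cell of every example, $F_i(t)=\mathbb E[y_i\mid\theta_i=t]$ is continuous and piecewise polynomial. Differentiating the likelihood gives $\omega(t)F_i'(t)=\sum_j\mathbb E[y_iZ_{ij}\mid\theta_i=t]$. So (11) again yields $\sum_{i,j}\mathbb E[y_iZ_{ij}]\ge d/12$.

Given $\theta$, the partition, the cells and the other teachers' labels, the $Z_{ij}$ are independent and centered. Averaging their variances over the cells gives

$$\sum_i\mathbb E[Z_{ij}^2\mid\theta,\text{ partition}]\le\frac{\gamma m}d\sum_i\left(\frac1{\theta_i-a_i}+\frac1{b_i-\theta_i}\right).$$

Each of the $2d$ reciprocals exceeds $x$ with probability at most $\Lambda/x$. Lemmas 7 and 8 give $d/12\le12\varepsilon k\sqrt{2\gamma m\Lambda\ln(2ed)}$. ∎

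**Label noise:** Let $\eta>0$. Use $\Lambda=\lceil\gamma/\eta\rceil$ equal cells per segment, and let $P$ assign labels as in the cell model. Then $\mathrm{err}(h_\theta)\le\eta$, so the learner's output gives an accurate $y$.

Given its cell and label, an input is uniform in its cell. The learner can therefore be simulated in the cell model. Lemma 9 gives $k=\tilde\Omega(d\sqrt\eta/(\alpha\varepsilon\sqrt m))$.

**Limited public data:** Return to noiseless labels. Add $100u$ independent test inputs, and record only the labels that the learner's output gives them. Let $n_0=km+101u$.

The *pattern* of $n_0$ inputs with distinct positions records which are $*$, the segment of each of the others, their order within each segment, and the private labels. There are finitely many patterns. We first replace the learner by a rule that depends only on the pattern.

Fix $\tau>0$ and an infinite increasing sequence in $(0,1)$. On each $n_0$-subset of the sequence, realize each pattern on the smallest elements, filling the segments in order. Color the subset by the resulting table of probabilities of test labelings, rounded to accuracy $\tau$. Ramsey's theorem gives an infinite monochromatic set $A_\tau$. Let $\tau\to0$ along a subsequence on which the tables converge. The limit is a randomized rule $\mathcal M^*$ that depends only on the pattern.

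This rule inherits privacy. Two neighboring datasets with distinct positions can be moved together into $A_\tau$, preserving their patterns, and the privacy inequality passes to the limit.

It also inherits accuracy. Replace the uniform distribution on each segment by the uniform distribution on a block of $J$ elements of $A_\tau$, with the blocks in increasing order. Put threshold $i$ at rank $\lfloor\theta_iJ\rfloor$. This distribution is realizable, so the learner's expected error on the segments is at most $\alpha+\gamma/100=\gamma/50$.

As $J\to\infty$, the joint law of the pattern and the true test labels converges to its law under the continuous marginal. Letting $\tau\to0$, we see that $\mathcal M^*$ mislabels at most $2\gamma u$ test inputs on the segments in expectation.

Let $y_i$ be $d/(100\gamma u)$ times the number of test inputs in segment $i$ that $\mathcal M^*$ labels positive, clipped to $[0,1]$. Since $u\ge d/\alpha$,

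$$\sum_i\mathbb E|y_i-\theta_i|\le\frac d{50}+d\sqrt{\frac d{100\gamma u}}\le0.03\,d.$$

So $y$ is accurate.

Finally, let the public and test inputs cut the segments into cells. Each segment has at most $\Lambda=102\gamma u/d$ cells in expectation, and the private labels follow the cell model.

Within a cell, the positive examples precede the negative ones, and each group is in uniformly random order. We can therefore reproduce the law of the pattern from cells and labels alone. We place each positive example uniformly in the left half of its cell, and each negative example uniformly in the right half. This treats the examples separately, so it preserves privacy.

Lemma 9 now gives $k=\tilde\Omega(d^{3/2}/(\alpha\varepsilon\sqrt{mu}))$. Together with the bound for label noise, this is the fourth term of Theorem 6. ∎
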